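\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\tx}{\theta_{\sf TX}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{D_{\sf KL}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\title{The Limits of Belief Pooling under Partial Information Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that exchange beliefs about a single hypothesis, and spread the remaining mass uniformly, can become certain of that hypothesis when it is false. This is known for the log-linear combination rule. We determine how much of the failure other rules can remove, for agents with common likelihoods and independent data. We consider every rule that is monotone, does not amplify changes in log-odds, and accepts the shared hypothesis in all models where it is true. Such a rule can reject a false hypothesis on some directed network with at most $d\ge2$ neighbors per agent if and only if an explicit quantity $\Gamma_d$ is positive. In that case $\Gamma_d$ is the supremum of the rejection rates, and harmonic averaging on de Bruijn graphs approaches it. For bounded log-likelihood ratios, in a regime where the degree constraint remains binding, the number of agents needed grows as $\exp(\Theta(\Gamma_d^{-1/2}))$ when $\Gamma_d\downarrow0$.
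\end{abstract}

\section{Introduction and Related Work}

In non-Bayesian social learning, each agent updates a belief vector with private data and then pools it with the beliefs of its neighbors, usually through an arithmetic or a geometric average \cite{jadbabaie,lalitha}. Bordignon, Matta and Sayed \cite{source} asked what happens when only one entry of the vector is exchanged.

To fix ideas, suppose that several inspectors monitor a machine that may be healthy, worn or broken. They report to one another only the probability that it is worn, and treat the other two states as equally likely. If the machine is worn, they find out. If it is healthy, they may still become certain that it is worn, because ``worn'' can explain the data better than an even mixture of ``healthy'' and ``broken''. Theorem~1 of \cite{source} gives the Kullback--Leibler (KL) threshold for this \emph{mislearning} under log-linear pooling. The network does not appear in the threshold: a million inspectors are fooled exactly when a single one is.

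Is this the price of partial sharing, or only of the pooling rule? Could a better rule, on a better network, keep the guarantee for true hypotheses and reject more of the false ones? How many neighbors, and how many agents, would it need?

We answer these questions for agents with common likelihoods and independent data. Let $\bY$ be the likelihood ratio of the even mixture to the shared hypothesis, evaluated at one observation. The log-linear rule mislearns when $\E\log\bY<0$. Call a rule \emph{sound} if it accepts the shared hypothesis in every model where that hypothesis is true. We prove three results.

\begin{itemize}
\item[$i)$] If $\E\bY\le1$, every sound monotone rule mislearns on every network. This covers the Gaussian mislearning example of \cite{source}.
\item[$ii)$] For sound monotone rules that do not amplify changes in log-odds, on directed networks with at most $d\ge2$ neighbors per agent, mislearning can be avoided if and only if
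\begin{equation}\label{eq:intro}
\Gamma_d\triangleq\min_{0<\beta\le1}\frac{\log\E\bY^{\beta}+(1-\beta)\log d}{\beta}>0.
\end{equation}
The supremum of the rejection rates is then $\Gamma_d$. One rule, the harmonic mean of the shared entries, approaches it in all models at once.
\item[$iii)$] For the same class of rules, if $|\log\bY|$ is uniformly bounded and the minimizer in \eqref{eq:intro} stays away from $1$, the smallest network that rejects has $\exp(\Theta(\Gamma_d^{-1/2}))$ agents as $\Gamma_d\downarrow0$.
\end{itemize}

Earlier work on partial sharing analyzes particular algorithms. The journal version \cite{journal} of \cite{source} extends the log-linear threshold to agents with different likelihoods. The strategies in \cite{memory,trends} avoid mislearning by filling the missing entries from the receiver's own belief, so that evidence about the other hypotheses is stored. They lie outside our class, and result $i)$ identifies models in which no sound monotone rule can substitute for that memory. Under full sharing, arithmetic and geometric pooling are compared in \cite{fusion}, where the arithmetic rate is a Lyapunov exponent of the kind that appears below. We know of no earlier converse for partial sharing that covers a class of rules and networks.

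Several ingredients come from elsewhere. The expression \eqref{eq:intro} is the free energy of a directed polymer on a tree, found by Derrida and Spohn \cite{ds}, proved by martingale methods in \cite{bpp}, and linked to sparse random matrices in \cite{cook}. Finite-size corrections of order $1/\log^2N$ were discovered by Brunet and Derrida \cite{bd} and proved for branching random walks with selection by B\'erard and Gou\'er\'e \cite{bg}. Harmonic pooling averages odds, and Vovk and Wang \cite{vw} proved an optimality property of averaging for merging arbitrarily dependent e-values in one step. Fractional moments of likelihood ratios are used for misspecified learning in \cite{fii}. Our main new step is a comparison argument (Lemma~\ref{lem:comp}) by which the free energy of one linear recursion bounds the performance of every rule in a nonlinear class.

\section{Partial information with general pooling}

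There are $H\ge3$ hypotheses, among them the true one $\theta_0$ and the transmitted one $\tx$. At time $i\ge1$, agent $k$ observes $\bm{\xi}_{k,i}$ with density or mass function $L(\cdot|\theta_0)$. It hears from a nonempty set $\cN_k$ of agents, which contains $k$ if the agent uses its own belief. Define
\[
P(\xi)\triangleq\frac1{H-1}\sum_{\theta\ne\tx}L(\xi|\theta),\qquad
\bY_{k,i}\triangleq\frac{P(\bm{\xi}_{k,i})}{L(\bm{\xi}_{k,i}|\tx)},\qquad
\bU_{k,i}\triangleq\log\bY_{k,i}.
\]
We write $\bY$ and $\bU$ for generic copies. The following assumptions hold throughout.

\begin{assumption}[Initial beliefs]\label{ass:init}
The initial beliefs are deterministic and positive. Each agent gives equal mass to all $\theta\ne\tx$.
\end{assumption}

\begin{assumption}[Likelihoods]\label{ass:lik}
The likelihoods are positive, all log-likelihood ratios are integrable under $\theta_0$, and the distributions $P$ and $L(\cdot|\tx)$ are different.
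\end{assumption}

\begin{assumption}[Independence]\label{ass:ind}
The observations are independent across time and across agents.
\end{assumption}

A \emph{model} is a choice of likelihoods and of $\theta_0$ satisfying Assumption~\ref{ass:lik}. In every model $\bU$ is integrable and not constant, and $\E\bY=1$ if $\theta_0=\tx$. Independence across agents is not assumed in \cite{source}. It is the resource that a better rule will exploit.

\subsection{Protocols}

As in the partial approach of \cite{source}, agent $k$ turns its belief $\bm{\mu}_{k,i-1}$ into $\bm{\psi}_{k,i}$ by Bayes' rule and transmits $\bm{\psi}_{k,i}(\tx)$. It then computes $\bm{\mu}_{k,i}(\tx)$ from the entries it receives and divides the remaining mass equally. We leave the computation of $\bm{\mu}_{k,i}(\tx)$ free. In terms of the log-odds against $\tx$,
\[
\bx_{k,i}\triangleq\log\frac{1-\bm{\mu}_{k,i}(\tx)}{\bm{\mu}_{k,i}(\tx)},\qquad
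\by_{k,i}\triangleq\log\frac{1-\bm{\psi}_{k,i}(\tx)}{\bm{\psi}_{k,i}(\tx)},
\]
the algorithm reads
\begin{equation}\label{eq:alg}
\by_{k,i}=\bx_{k,i-1}+\bU_{k,i},\qquad
\bx_{k,i}=F_{k,i}\big((\by_{\ell,i})_{\ell\in\cN_k}\big).
\end{equation}
A \emph{protocol} consists of a finite network, initial beliefs, and real-valued maps $F_{k,i}$. The maps may vary with agent and time, and may be random if they are independent of the data. The \emph{degree} of the protocol is $\max_k|\cN_k|$. The protocol \emph{rejects} $\tx$ if $\bm{\mu}_{k,i}(\tx)\to0$ almost surely (a.s.) for all $k$. We call it
\begin{itemize}
\item \emph{sound} if, in every model with $\theta_0=\tx$, we have $\bm{\mu}_{k,i}(\tx)\to1$ a.s.\ for all $k$;
\item \emph{monotone} if each $F_{k,i}$ is nondecreasing in each argument;
\item \emph{non-amplifying} if, for every $c\ge0$,
\begin{equation}\label{eq:nonamp}
y_\ell\le y'_\ell+c\ \text{ for all }\ell\in\cN_k
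\quad\Longrightarrow\quad F_{k,i}(y)\le F_{k,i}(y')+c.
\end{equation}
\end{itemize}
Condition \eqref{eq:nonamp} includes monotonicity, by taking $c=0$. It says, for instance, that if no neighbor more than doubles its odds, then the pooled odds at most double. A designer may tune the protocol to the actual model, provided it remains sound.

Let $A=[a_{\ell k}]$ be a left-stochastic combination matrix. The log-linear rule is $F_{k,i}(y)=\sum_\ell a_{\ell k}y_\ell$, which is non-amplifying. On a strongly connected network it is sound, and \cite[Lemma~1]{source} gives
\begin{equation}\label{eq:loglin}
\frac{\bx_{k,i}}{i}\ \xrightarrow{\ \rm a.s.\ }\ \E\bU=\KL[L(\theta_0)\|L(\tx)]-\KL[L(\theta_0)\|P].
\end{equation}
The minimum, maximum and median of the shared entries are also non-amplifying. So is their arithmetic mean $\mu=\sum_\ell a_{\ell k}\psi_\ell$. In log-odds its partial derivatives are $a_{\ell k}\psi_\ell(1-\psi_\ell)/(\mu(1-\mu))\ge0$, and they sum to at most one by concavity.

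\subsection{Harmonic approach}

The rule that will prove optimal is
\begin{equation}\label{eq:harm}
\frac1{\bm{\mu}_{k,i}(\tx)}=\sum_{\ell\in\cN_k}\frac{a_{\ell k}}{\bm{\psi}_{\ell,i}(\tx)},
\qquad\text{that is,}\qquad F_{k,i}(y)=\log\sum_{\ell\in\cN_k}a_{\ell k}e^{y_\ell}.
\end{equation}
It satisfies \eqref{eq:nonamp}. We run it on the de Bruijn network $\mathcal{B}_{d,n}$, whose $N=d^n$ agents are the words of length $n$ over $\{1,\dots,d\}$. Agent $(k_1,\dots,k_n)$ gives weight $1/d$ to each of the agents $(c,k_1,\dots,k_{n-1})$, $1\le c\le d$. This network is strongly connected, and the constant words have self-loops.

\section{Convergence analysis}

Fix an integer $d\ge2$ and let
\[
\Lambda(\beta)\triangleq\log\E e^{\beta\bU},\qquad
\varphi(\beta)\triangleq\frac{\Lambda(\beta)+(1-\beta)\log d}{\beta},\qquad
\Gamma_d=\min_{0<\beta\le1}\varphi(\beta),
\]
where the value $+\infty$ is allowed. The function $\varphi$ is lower semicontinuous by Fatou's lemma, and Jensen's inequality gives
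\begin{equation}\label{eq:coercive}
\varphi(\beta)>\E\bU+(1/\beta-1)\log d.
\end{equation}
Hence the minimum is attained, at a point that we denote by $s$. It follows that $\E\bU<\Gamma_2\le\Gamma_3\le\dots\le\Lambda(1)$. Moreover, $\Gamma_d\to\Lambda(1)$ as $d\to\infty$. Indeed, if $\Gamma_d$ stays bounded, then \eqref{eq:coercive} forces $s\to1$, and Fatou's lemma applies to the bound $\Gamma_d\ge\Lambda(s)/s$.

When $\bU$ is bounded above, $\Lambda$ is smooth and strictly convex on $(0,\infty)$. Then $\beta^2\varphi'(\beta)=\beta\Lambda'(\beta)-\Lambda(\beta)-\log d$ is strictly increasing. It is negative on $(0,s)$, and it vanishes at $s$ if $s<1$. Whether $s<1$ or $s=1$, we obtain
\begin{equation}\label{eq:tangent}
\Gamma_d=\Lambda(s)+(1-s)\Lambda'(s).
\end{equation}

We trace information backward in time. Let $\cP_T(k)$ be the set of \emph{paths} $\gamma=(\gamma_1,\dots,\gamma_T)$ with $\gamma_1\in\cN_k$ and $\gamma_{t+1}\in\cN_{\gamma_t}$. The \emph{score} of such a path at time $i$ is
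\[
\bS_i(\gamma)\triangleq\sum_{t=1}^T\bU_{\gamma_t,\,i+1-t}.
\]
The empty path has score zero.

\subsection{Unavoidable mislearning}

The idea is to reinterpret the actual data as coming from a second model in which $\tx$ is true. Soundness dictates the outcome in that model, and \eqref{eq:nonamp} limits how far apart the two outcomes can be.

\begin{lemma}[Comparison with a truthful model]\label{lem:comp}
Let $0<\beta\le1$ with $\Lambda(\beta)<\infty$. Let $\bx'_{k,i}$ be generated by \eqref{eq:alg}, with the same maps and initial beliefs, when $\bU_{k,i}$ is replaced by $\bV_{k,i}\triangleq\beta\bU_{k,i}-\Lambda(\beta)$. If the protocol is sound, then $\bx'_{k,i}\to-\infty$ a.s. If it is non-amplifying, then
\begin{equation}\label{eq:comp}
\bx_{k,i}\le\bx'_{k,i}+\bD_{k,i},\qquad
\bD_{k,i}\triangleq\max_{0\le T\le i}\ \max_{\gamma\in\cP_T(k)}\big[(1-\beta)\bS_i(\gamma)+T\Lambda(\beta)\big].
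\end{equation}
\end{lemma}

\begin{proof}
Define new likelihoods by
\[
L'(\xi|\tx)=L(\xi|\theta_0),\qquad
L'(\xi|\theta)=L(\xi|\theta_0)\Big(\frac{P(\xi)}{L(\xi|\tx)}\Big)^{\beta}e^{-\Lambda(\beta)}\quad\text{for }\theta\ne\tx.
\]
They are positive and integrate to one. The data have law $L'(\cdot|\tx)$, so $\tx$ is true in the new model. In that model the role of $\bU$ is played by $\bV$, which is integrable and not constant. Thus Assumption~\ref{ass:lik} holds, and soundness gives $\bx'_{k,i}\to-\infty$ a.s.

Since $\bU-\bV=(1-\beta)\bU+\Lambda(\beta)$, we have $\bD_{k,0}=0$ and
\[
\bD_{k,i}=\max\Big\{0,\ \max_{\ell\in\cN_k}\big(\bD_{\ell,i-1}+\bU_{\ell,i}-\bV_{\ell,i}\big)\Big\}.
\]
If \eqref{eq:comp} holds at time $i-1$, then $\by_{\ell,i}\le\by'_{\ell,i}+\bD_{k,i}$ for all $\ell\in\cN_k$. Applying \eqref{eq:nonamp} with $c=\bD_{k,i}$ gives \eqref{eq:comp} at time $i$.
\end{proof}

\begin{theorem}[Converse for all rules and networks]\label{th:conv}
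Let $\tx\ne\theta_0$, and consider any agent $k$ of a sound protocol.
\begin{itemize}
\item[(a)] If the protocol is monotone and $\E\bY\le1$, then $\bm{\mu}_{k,i}(\tx)\to1$ a.s.
\item[(b)] Suppose the protocol is non-amplifying and has degree at most $d$. If $\Gamma_d\le0$, then $\bm{\mu}_{k,i}(\tx)\to1$ in probability. If $\Gamma_d>0$, then
\[
\limsup_{i\to\infty}\ -\frac1i\log\bm{\mu}_{k,i}(\tx)\le\Gamma_d\quad\text{a.s.}
\]
\end{itemize}
\end{theorem}

\begin{proof}
For (a), take $\beta=1$ in Lemma~\ref{lem:comp}. Since $\Lambda(1)\le0$, we have $\bU_{k,i}\le\bV_{k,i}$. Monotonicity and induction give $\bx_{k,i}\le\bx'_{k,i}\to-\infty$.

For (b), we may assume $\Gamma_d<\infty$. Take $\beta=s$, fix $k$ and $i$, and set
\[
\bm{M}_T\triangleq d^{-T}\sum_{\gamma\in\cP_T(k)}e^{s\bS_i(\gamma)-T\Lambda(s)},\qquad 0\le T\le i.
\]
Reveal the data in the order $i,i-1,\dots,1$. Each path has at most $d$ extensions, so $\bm{M}_T$ is a nonnegative supermartingale with $\bm{M}_0=1$. Its maximum $\bm{M}^*\ge1$ therefore satisfies $\Prob[\bm{M}^*\ge u]\le1/u$. Keeping a single term of the sum shows that $s\bS_i(\gamma)\le T(\Lambda(s)+\log d)+\log\bm{M}^*$. Consequently, for all $T\le i$ and $\gamma\in\cP_T(k)$,
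\begin{equation}\label{eq:key}
(1-s)\bS_i(\gamma)+T\Lambda(s)\le T\,\Gamma_d+\bm{Q}_{k,i},
\end{equation}
where $\bm{Q}_{k,i}=\frac{1-s}{s}\log\bm{M}^*\ge0$ has an exponentially decaying tail, uniformly in $i$.

Lemma~\ref{lem:comp} now gives $\bx_{k,i}\le\bx'_{k,i}+i\max\{\Gamma_d,0\}+\bm{Q}_{k,i}$, with $\bx'_{k,i}\to-\infty$ a.s. If $\Gamma_d\le0$, tightness of $\bm{Q}_{k,i}$ implies that $\bx_{k,i}\to-\infty$ in probability. If $\Gamma_d>0$, we use $-\log\bm{\mu}_{k,i}(\tx)=\log(1+e^{\bx_{k,i}})$ and the fact that $\bm{Q}_{k,i}=O(\log i)$ a.s., which follows from the Borel--Cantelli lemma.
\end{proof}

The last bound also shows that mislearning in (b) is almost sure if the protocol accepts true hypotheses exponentially fast.

Part (a) has a geometric meaning. The function $\alpha\mapsto\KL[L(\theta_0)\|(1-\alpha)L(\tx)+\alpha P]$ is convex on $[0,1]$, with right derivative $1-\E\bY$ at zero. By \eqref{eq:loglin}, the log-linear rule mislearns as soon as $L(\tx)$ is closer to the truth than the \emph{other endpoint} of this segment. All sound monotone rules mislearn when $L(\tx)$ is the closest point of the \emph{whole segment}. Between these two conditions, the outcome depends on the degree.

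\subsection{Harmonic approach}

On $\mathcal{B}_{d,n}$, define $\bZ_T(k)\triangleq d^{-T}\sum_{\gamma\in\cP_T(k)}e^{\bS_T(\gamma)}$.

\begin{lemma}[Soundness and asymptotic rate]\label{lem:harm}
The harmonic rule is sound on every strongly connected network. On $\mathcal{B}_{d,n}$, in any model, there is a constant $r_n$ such that $\bx_{k,i}/i\to r_n$ a.s.\ for all $k$. For every $T\ge1$,
\begin{equation}\label{eq:block}
r_n\ge\frac1T\min_k\E\log\bZ_T(k).
\end{equation}
\end{lemma}

\begin{proof}
Let $v\succ0$ satisfy $Av=v$, and put $\bm{R}_i=\sum_kv_ke^{\bx_{k,i}}$. By \eqref{eq:harm}, $\bm{R}_i/\bm{R}_{i-1}=\sum_\ell w_\ell\bY_{\ell,i}$, where the probability vector $w_\ell\propto v_\ell e^{\bx_{\ell,i-1}}$ is determined by the past. Suppose $\theta_0=\tx$. For each fixed $w$, the sum $\sum_\ell w_\ell\bY_{\ell,i}$ has mean one, and it is not constant by independence. The mean of its square root is thus less than one. This mean is continuous in $w$, so it has a maximum $\alpha<1$ over the simplex. Hence $\E\bm{R}_i^{1/2}\le\alpha^i\bm{R}_0^{1/2}$ is summable and $\bm{R}_i\to0$ a.s. This proves soundness.

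The vector $(e^{\bx_{k,i}})_k$ is obtained by multiplying a positive vector by i.i.d.\ nonnegative matrices. Kingman's subadditive ergodic theorem \cite{kingman}, applied to the logarithm of the largest row sum of the product, shows that $\max_k\bx_{k,i}/i$ converges a.s.\ and in $L^1$ to a finite constant $r_n$. In $\mathcal{B}_{d,n}$ a path of length $n$ leads from any agent to any other, so
\[
\bx_{k,i}\ge\max_\ell\bx_{\ell,i-n}-\log N-\sum_{j=i-n+1}^i\sum_\ell|\bU_{\ell,j}|.
\]
Thus each $\bx_{k,i}/i$ converges to $r_n$, a.s.\ and in $L^1$. Finally, for $i\ge T$,
\[
e^{\bx_{k,i}}=d^{-T}\sum_{\gamma\in\cP_T(k)}e^{\bS_i(\gamma)}\,e^{\bx_{\gamma_T,i-T}}.
\]
Apply Jensen's inequality with weights proportional to $e^{\bS_i(\gamma)}$, which are independent of the beliefs at time $i-T$. This gives $\E\bx_{k,i}\ge\E\log\bZ_T(k)+\min_\ell\E\bx_{\ell,i-T}$. Iteration yields \eqref{eq:block}.
\end{proof}

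We will use the following theorem of Kahane and Peyri\`ere \cite{kp}. Attach to the edges of the infinite $d$-ary tree i.i.d.\ copies of a variable $\bm{W}>0$ with $\E\bm{W}=1$ and $\E[\bm{W}\log\bm{W}]<\log d$. Then the product of the weights along a branch of depth $n$, averaged over the $d^n$ branches, converges a.s.\ to a limit of mean one. The limit is a.s.\ positive, because the probability $q<1$ that it vanishes satisfies $q=q^d$.

\begin{theorem}[Optimality of harmonic pooling]\label{th:ach}
Let $\tx\ne\theta_0$ and $\Gamma_d>0$. Then $r_n\to\Gamma_d$ as $n\to\infty$. In particular, for all large $n$, the harmonic rule on $\mathcal{B}_{d,n}$ rejects $\tx$, and $-\frac1i\log\bm{\mu}_{k,i}(\tx)\to r_n>0$ a.s.
\end{theorem}

\begin{proof}
Theorem~\ref{th:conv} and Lemma~\ref{lem:harm} give $r_n\le\Gamma_d$. For the other direction we follow the usual computation of the tree free energy \cite{bpp}.

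A path in $\cP_T(k)$ is specified by $T$ free letters $c_1,\dots,c_T$ through
\begin{equation}\label{eq:letters}
\gamma_t=(c_t,c_{t-1},\dots,c_{t-n+1}),\qquad\text{where }(c_0,\dots,c_{1-n})=k.
\end{equation}
For $t\le n$, the agent $\gamma_t$ determines $c_1,\dots,c_t$. The scores of the paths in $\cP_n(k)$ therefore have the joint law of the branch sums $\bS(\gamma)$ at depth $n$ in a $d$-ary tree with i.i.d.\ copies of $\bU$ on its edges. On the infinite tree define the convex functions
\[
\bm{f}_n(\beta)\triangleq\frac1n\log\Big(d^{-n}\sum_{|\gamma|=n}e^{\beta\bS(\gamma)}\Big).
\]
By \eqref{eq:block}, it suffices to show that $\liminf_n\E\bm{f}_n(1)\ge\Gamma_d$. We prove this for every integrable, nonconstant $\bU$.

Suppose first that $\bU$ is bounded above. For $0<\beta<s$, the weight $\bm{W}=e^{\beta\bU-\Lambda(\beta)}$ satisfies $\E[\bm{W}\log\bm{W}]=\beta\Lambda'(\beta)-\Lambda(\beta)<\log d$. Hence $\bm{f}_n(\beta)\to\Lambda(\beta)$ a.s. For $0<\beta'<\beta<s$, convexity then gives
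\[
\liminf_n\bm{f}_n(1)\ge\Lambda(\beta)+(1-\beta)\frac{\Lambda(\beta)-\Lambda(\beta')}{\beta-\beta'}\quad\text{a.s.}
\]
As $\beta',\beta\uparrow s$, the right side tends to $\Gamma_d$ by \eqref{eq:tangent}. Jensen's inequality bounds $\bm{f}_n(1)$ below by a convex combination of copies of $\bU$, so its negative parts are uniformly integrable. Fatou's lemma gives the claim.

In general, replace $\bU$ by $\min\{\bU,b\}$, which is nonconstant for large $b$. This can only decrease $\bm{f}_n(1)$. The corresponding functions $\varphi_b$ are continuous and increase to $\varphi$ as $b\to\infty$. For any real $c<\Gamma_d$, the sets $\{\beta\in(0,1]:\varphi_b(\beta)\le c\}$ are nested, have empty intersection, and are compact by \eqref{eq:coercive} applied to the truncated variable. One of them is therefore empty, and the bounded case gives $\liminf_n\E\bm{f}_n(1)\ge c$.
\end{proof}

Theorems~\ref{th:conv} and~\ref{th:ach} leave no undecided case: \emph{a false $\tx$ is rejected by some sound non-amplifying protocol of degree at most $d$ if and only if $\Gamma_d>0$}. Since $\Gamma_d\to\log\E\bY$, it is rejected by some sound monotone protocol if and only if $\E\bY>1$.

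\subsection{Number of agents}

We now ask how large the network must be when the degree is the binding constraint. Throughout this subsection, $\tx\ne\theta_0$ and the following assumption holds.

\begin{assumption}[Bounded ratios and binding degree]\label{ass:bdd}
There is $b<\infty$ with $|\bU|\le b$, and $\Gamma_d<\Lambda(1)$.
\end{assumption}

Then $s<1$, $s\Lambda'(s)-\Lambda(s)=\log d$ and $\Gamma_d=\Lambda'(s)-\log d$. Implied constants below depend only on $d$ and $b$.

Both $s$ and $\Lambda''(s)$ are bounded below by such constants. For $s$, this follows from $\log d=s\Lambda'(s)-\Lambda(s)\le2bs$. Next, $\Lambda''(\beta)$ is the variance of $\bU$ under the law tilted by $e^{\beta\bU-\Lambda(\beta)}$. For $\beta\in[0,1]$, the densities of these laws are within a factor $e^{2b}$ of each other. Hence $\log d=\int_0^s\beta\Lambda''(\beta)\,d\beta\le e^{2b}\Lambda''(s)$.

Both of our bounds use the oscillating profile of Brunet and Derrida \cite{bd}.

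\begin{lemma}[Oscillating profile]\label{lem:wave}
For all sufficiently small $\omega>0$ there are real numbers
\[
\sigma=s+O(\omega^2),\qquad \nu=\Lambda'(s)-\frac{\Lambda''(s)}{2s}\,\omega^2+O(\omega^3)
\]
such that $g(z)\triangleq e^{\sigma z}\cos(\omega z)$ satisfies $d\,\E g(z+\bU-\nu)=g(z)$ for every real $z$.
\end{lemma}

\begin{proof}
For complex $\zeta$ we have $|\E e^{\zeta\bU}/\E e^{s\bU}-1|\le e^{b|\zeta-s|}-1$. Thus $f(\zeta)=(\Lambda(\zeta)+\log d)/\zeta$ is analytic and bounded on a disc about $s$, with radius and bound depending only on $d$ and $b$. It satisfies $f(s)=\Lambda'(s)$, $f'(s)=0$ and $f''(s)=\Lambda''(s)/s$. Writing $\jmath=\sqrt{-1}$, for real $\sigma$ with $|\sigma-s|\le\omega$ we have
\[
f(\sigma+\jmath\omega)=f(s)+\tfrac12f''(s)(\sigma-s+\jmath\omega)^2+O(\omega^3).
\]
The imaginary part is $f''(s)(\sigma-s)\omega+O(\omega^3)$. It changes sign between $\sigma=s-\omega$ and $\sigma=s+\omega$, and at a zero $\sigma-s=O(\omega^2)$. For that $\sigma$, put $\zeta=\sigma+\jmath\omega$ and $\nu=f(\zeta)$. Then $\nu$ is real, has the stated expansion, and $d\,\E e^{\zeta(z+\bU-\nu)}=e^{\zeta z}$. Taking real parts finishes the proof.
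\end{proof}

\begin{theorem}[Cost in agents]\label{th:size}
Under Assumption~\ref{ass:bdd}, let $\kappa\triangleq\pi^2s\Lambda''(s)/2$ and $\lambda\triangleq\log N$. There are constants $C$ and $N_0$, depending only on $d$ and $b$, such that the following hold for $N\ge N_0$.
\begin{itemize}
\item[(a)] For sound non-amplifying protocols of degree at most $d$ with at most $N$ agents, Theorem~\ref{th:conv}(b) holds with $\Gamma_d$ replaced by
\[
\Gamma_{d,N}\triangleq\Gamma_d-\frac{(1-s)\kappa}{\lambda^2}+\frac{C\log\lambda}{\lambda^3}.
\]
\item[(b)] If $N=d^n$, then $\displaystyle r_n\ge\Gamma_d-\frac{\kappa}{\lambda^2}-\frac{C\log\lambda}{\lambda^3}$.
\end{itemize}
\end{theorem}

\begin{proof}
In each part we apply Lemma~\ref{lem:wave} with $\pi s/\omega=\lambda+O(\log\lambda)$, and put $h=\pi/(2\omega)$ and $B=2b+1$. For large $N$,
\begin{equation}\label{eq:par}
\nu=\Lambda'(s)-\frac{\kappa}{\lambda^2}+O\Big(\frac{\log\lambda}{\lambda^3}\Big),\qquad
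e^{2\sigma h}=e^{\pi s/\omega+O(\omega)},\qquad |\bU-\nu|\le B<\frac h4.
\end{equation}

\emph{Part (a).} We show that paths with persistently high scores can start only at rare times. The subsequent cutting of paths follows Pemantle \cite{pemantle} and \cite{bg}.

Choose $\pi s/\omega=\lambda+4\log\lambda$. Set $a=h-2B$, $\nu'=\nu+\omega^3$ and $m=\lfloor2a/\omega^3\rfloor+1$, and extend the i.i.d.\ data to all integer times. Call time $i$ \emph{exceptional} if, for some $k$ and some $\gamma\in\cP_m(k)$,
\begin{equation}\label{eq:exc}
\bS_i(\gamma_1,\dots,\gamma_t)\ge\nu't\qquad\text{for all }t\le m.
\end{equation}

Fix $k$ and $i$. Give each $\gamma\in\cP_t(k)$ the position $z=-a+\bS_i(\gamma)-\nu t$, and stop extending a path when its position first leaves $[-a,a]$. Every position reached satisfies $|z|\le h-B$, so $g(z)\ge e^{\sigma z}\sin(\omega B)>0$. Consider the sum of $g(z)$ over the paths stopped by step $t$ and the unstopped paths of length $t$. By Lemma~\ref{lem:wave} and the degree bound, this sum is a nonnegative supermartingale in $t$. Its initial value is $g(-a)\le e^{-\sigma a}$.

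A path satisfying \eqref{eq:exc} has position at least $-a+t\omega^3$ at step $t$. It is therefore stopped above $a$ by step $m$, and contributes at least $e^{\sigma a}\sin(\omega B)$ to the sum. By Markov's inequality, a union bound over $k$, and \eqref{eq:par}, the probability $p$ that a given time is exceptional satisfies
\[
p\le\frac{Ne^{-2\sigma a}}{\sin(\omega B)}=O(\lambda^{-3}).
\]

Now cut any path of length $T$, scored at time $i$, into consecutive pieces. As long as at least $m$ steps remain, proceed as follows. If the current time is exceptional, remove one step, whose score is at most $\nu'+B$. Otherwise remove an initial segment whose score is less than $\nu'$ times its length, which exists because \eqref{eq:exc} fails. This gives
\[
\bS_i(\gamma)\le\nu'T+B(m+\bm{E}_{i,T})\le(\nu'+Bp+\lambda^{-3})T+\bm{Q}_i,
\]
where $\bm{E}_{i,T}$ counts the exceptional times in $(i-T,i]$ and
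\[
\bm{Q}_i\triangleq Bm+\sup_{T\ge0}\big[B(\bm{E}_{i,T}-pT)-\lambda^{-3}T\big]\ge0.
\]
Within each residue class modulo $m$, the indicators of exceptional times are i.i.d. Hoeffding's inequality gives $\Prob[\bm{E}_{i,T}-pT\ge u]\le me^{-2u^2/(m^2T)}$ for $u>0$ and $T\ge1$. Taking $u=(q+\lambda^{-3}T)/B$ and summing over $T$ shows that $\Prob[\bm{Q}_i>Bm+q]$ decays exponentially in $q$, uniformly in $i$, for each fixed $N$.

By \eqref{eq:tangent} and \eqref{eq:par}, we have $(1-s)(\nu'+Bp+\lambda^{-3})+\Lambda(s)\le\Gamma_{d,N}$ for a suitable $C$. Hence \eqref{eq:key} holds with $\Gamma_{d,N}$ and $\bm{Q}_i$, and the end of the proof of Theorem~\ref{th:conv} applies unchanged.

\emph{Part (b).} We find one path of high score by a second moment argument. The path is much longer than $n$, so we must allow for paths that separate and meet again.

Choose $\pi s/\omega=\lambda-16\log\lambda$ and $T=\lceil\lambda^7\rceil$. Let $g_0(z)=g(z)$ for $|z|<h$ and $g_0(z)=0$ otherwise, and put $G(z)=\E g_0(z+\bU-\nu)$. For $|z|<h$ we claim that
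\begin{equation}\label{eq:G}
G(z)\ge g_0(z)/d,\qquad G(z)\ge c\,\omega\,e^{-\sigma h},
\end{equation}
with $c>0$ depending only on $d$ and $b$. The first bound follows from Lemma~\ref{lem:wave}, because $g\le g_0$ on $[-3h,3h]$. For the second, note that under the law tilted by $e^{s\bU-\Lambda(s)}$, the variable $\bU-\Lambda'(s)$ is centered and bounded, and its variance is bounded below. That law is comparable to the original one, and $\nu-\Lambda'(s)=O(\omega^2)$. So there is a constant $c'>0$ such that each of the events $\bU-\nu\ge c'$ and $\bU-\nu\le-c'$ has probability at least $c'$. One of these events moves $z$ into $[-h+c',h-c']$, where $g_0\ge e^{-\sigma h}\sin(c'\omega)$. This proves \eqref{eq:G}.

Fix $k$. For $\gamma\in\cP_T(k)$, let $\bz_t=\bS_T(\gamma_1,\dots,\gamma_t)-\nu t$, with $\bz_0=0$, and define
\[
\bm{w}_t(\gamma)=\begin{cases}g_0(\bz_t)/G(\bz_{t-1}),&|\bz_{t-1}|<h,\\0,&\text{otherwise,}\end{cases}
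\qquad
\bm{J}=d^{-T}\sum_{\gamma\in\cP_T(k)}\ \prod_{t=1}^T\bm{w}_t(\gamma).
\]
Given the data of the first $t-1$ backward steps, $\bm{w}_t(\gamma)$ has mean one if $|\bz_{t-1}|<h$. Otherwise both it and the preceding factor vanish. Hence $\E\bm{J}=1$. By \eqref{eq:G} and $g_0\le e^{\sigma h}$, a product of $j$ consecutive factors of one path is at most $Kd^{j-1}$, where
\[
K\triangleq\frac{e^{2\sigma h}}{c\,\omega}=O(N\lambda^{-15}).
\]

For two paths $\gamma,\gamma'$, split the overlap $\{t:\gamma_t=\gamma'_t\}$ into maximal runs of consecutive steps, of lengths $j_1,j_2,\dots$. On each run, bound the factors of $\gamma'$ as above. At every step, the product of the remaining factors has conditional mean at most one, because distinct agents have independent data. Therefore
\begin{equation}\label{eq:pair}
\E\prod_{t=1}^T\bm{w}_t(\gamma)\bm{w}_t(\gamma')\le\prod_r Kd^{\,j_r-1}.
\end{equation}

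Draw $\gamma,\gamma'$ independently and uniformly, using the letters in \eqref{eq:letters}. A run of length $j$ that starts at $t=1$ forces the first $j$ letters to agree. A run of length $j$ that starts at $t>1$ forces a disagreement at letter $t-n\ge1$, followed by $n+j-1$ agreements. These blocks of agreeing letters are disjoint for different runs, since each later block is preceded by a disagreement. The probability of a given overlap is thus at most a product of $d^{-j}$ for an initial run and $d^{-(j-1)}/N$ for each other run. There are at most $T$ choices for an initial run and $T^2$ for any other. Summing \eqref{eq:pair} over the overlaps, and using $KT^2/N=O(1/\lambda)$, we get for large $N$
\[
\E\bm{J}^2\le(1+KT)\sum_{q\ge0}\Big(\frac{KT^2}{N}\Big)^q\le N.
\]
The Cauchy--Schwarz inequality gives $\Prob[\bm{J}>0]\ge1/N$. On this event some path has $|\bz_T|<h$, so that $\log\bZ_T(k)\ge T(\nu-\log d)-h$.

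Finally, $\log\bZ_T(k)$ is a function of $T$ independent time slices of data, and changing one slice changes it by at most $2b$. McDiarmid's inequality \cite{mcd} states that it then exceeds its mean by $u>0$ or more with probability at most $e^{-u^2/(2b^2T)}$. Comparing with $1/N=e^{-\lambda}$ yields
\[
\E\log\bZ_T(k)\ge T(\nu-\log d)-h-b\sqrt{2T\lambda}.
\]
By \eqref{eq:block}, $r_n\ge\nu-\log d-O(\lambda^{-3})$. The claim follows from \eqref{eq:par}.
\end{proof}

When $\Gamma_d>0$, let $N^\star$ be the least number of agents in a sound non-amplifying protocol of degree at most $d$ that rejects $\tx$. Consider a family of models with fixed $d$ and $b$, with $s$ bounded away from $1$, and with $\Gamma_d\downarrow0$. Theorem~\ref{th:size} gives
\begin{equation}\label{eq:Nstar}
(1-o(1))\sqrt{\frac{(1-s)\kappa}{\Gamma_d}}\ \le\ \log N^\star\ \le\ (1+o(1))\sqrt{\frac{\kappa}{\Gamma_d}},
\end{equation}
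where $\kappa$ stays between two positive constants. Below the left-hand bound, every such protocol becomes certain of the false hypothesis, in probability. Additional observations per agent cannot make up for the missing agents.

\section{Examples}

\subsection{Gaussian observations}

For unit-variance Gaussian likelihoods with means $m_\theta$, direct integration gives
\[
\E\bY=\frac1{H-1}\sum_{\theta\ne\tx}e^{(m_{\theta_0}-m_{\tx})(m_\theta-m_{\tx})}.
\]
The mislearning example in \cite[Section~4.1]{source} has true mean $0$, transmitted mean $0.2$ and third mean $1$. The value reported there is $\E\bU\approx-0.091$. We find $\E\bY=(e^{0.04}+e^{-0.16})/2\approx0.946$. By Theorem~\ref{th:conv}(a), no sound monotone protocol repairs this example.

Now move the third mean to $-1$. By symmetry, both divergences in \eqref{eq:loglin} are unchanged, so the log-linear rule mislearns at the same rate. However, now $\E\bY=(e^{0.04}+e^{0.24})/2\approx1.156$. The quantity $\Lambda'(1)-\Lambda(1)$ is the KL divergence of the law tilted by $\bY/\E\bY$ with respect to the true law. The tilted law is a mixture of unit-variance Gaussians with means $-0.2$ and $-1.2$ and weights close to $0.45$ and $0.55$. By convexity, the divergence is below $0.41<\log2$. Hence $s=1$ and $\Gamma_2=\log\E\bY\approx0.145$. In a large enough network, two neighbors per agent suffice to reject the false hypothesis.

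\subsection{Binary observations}

Let $1/15<p<1/4$. Take Bernoulli likelihoods with parameter $p$ for the truth, $1/15$ for $\tx$, and $16/15-p$ for the third hypothesis. Then $\bY$ equals $8$ with probability $p$ and $1/2$ otherwise. Since $\E\bU=(4p-1)\log2<0$, the log-linear rule mislearns throughout this range. For $d=2$,
\[
e^{\beta\varphi(\beta)}=2\big[p\,4^\beta+(1-p)4^{-\beta}\big].
\]
This expression has minimum $4\sqrt{p(1-p)}$, attained where $16^\beta=(1-p)/p\in(3,14)$. Thus a sound non-amplifying protocol of degree two can reject $\tx$ exactly when $p>p^\star\triangleq(2-\sqrt3)/4$, and we note that $p^\star>1/15$. As $p\downarrow p^\star$, we have $s\to\log_4(2+\sqrt3)<1$, and $\Gamma_2=\Theta(p-p^\star)$ because $\partial\varphi/\partial p>0$. By \eqref{eq:Nstar},
\[
N^\star=\exp\big(\Theta\big((p-p^\star)^{-1/2}\big)\big).
\]
This growth occurs with only three hypotheses and one-bit observations.

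\subsection{Concluding remarks and an amplifying rule}

The threshold of \cite{source} can be improved from $\E\log\bY$ to $\Gamma_d$ by changing the pooling rule and the network, and no further by sound non-amplifying protocols of degree at most $d$. The gain has a cost. By the inequality of arithmetic and geometric means, the harmonic rule never gives $\tx$ more mass than the log-linear rule with the same weights, even when $\tx$ is true.

Condition \eqref{eq:nonamp} cannot be weakened to monotonicity in Theorem~\ref{th:conv}(b). Take a single agent with $\bx_0=0$ and positive constants $M,R,c$. Let $\bm{\rho}_i$ be i.i.d., with $e^{\bm{\rho}_i}$ uniform on $(0,M)$, and use the monotone staircase rule
\[
F_i(y)=R\Big(1-ci+\Big\lfloor\frac{y-\bm{\rho}_i}{R}+c(i-1)\Big\rfloor\Big).
\]
Then $\bx_i/R+ci$ is an integer random walk with steps $1+\lfloor(\bU_i-\bm{\rho}_i)/R\rfloor$, whose mean is
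\[
\sum_{j\ge0}\E\min\{1,\bY e^{-jR}/M\}-\sum_{j\ge1}\Prob[\bU-\bm{\rho}<-jR].
\]
When $\tx$ is true, this mean is at most $c_0=1/(M(1-e^{-R}))$. In any model it is at least $c_1=\E\min\{\bY,M\}/M-\E|\bU-\bm{\rho}|/R$. Given a model with $\E\bY>1$, choose $M$ and then $R$ so large that $c_1>c_0$, and take $c\in(c_0,c_1)$. By the law of large numbers, the rule is sound and rejects $\tx$ in that model. It does so by turning arbitrarily small changes of its input into jumps of size $R$, which is what \eqref{eq:nonamp} excludes.

We have not closed the factor $1-s$ between the two bounds of Theorem~\ref{th:size}. Our converse applies to undirected networks, but the matching construction is directed, so the exact threshold for undirected networks of given degree also remains open. The same is true for agents with different likelihoods and for self-aware rules, which use the agent's own full belief vector.

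\begin{thebibliography}{99}

\bibitem{jadbabaie} A.~Jadbabaie, P.~Molavi, A.~Sandroni, and A.~Tahbaz-Salehi, ``Non-Bayesian social learning,'' \emph{Games Econ. Behav.}, vol.~76, 2012.

\bibitem{lalitha} A.~Lalitha, T.~Javidi, and A.~D. Sarwate, ``Social learning and distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{source} V.~Bordignon, V.~Matta, and A.~H. Sayed, ``Social learning with partial information sharing,'' in \emph{Proc. IEEE ICASSP}, 2020. arXiv:1910.13889.

\bibitem{journal} V.~Bordignon, V.~Matta, and A.~H. Sayed, ``Partial information sharing over social learning networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023. arXiv:2006.13659.

\bibitem{memory} M.~Cirillo, V.~Bordignon, V.~Matta, and A.~H. Sayed, ``Memory-aware social learning under partial information sharing,'' \emph{IEEE Trans. Signal Process.}, vol.~71, 2023. arXiv:2301.10688.

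\bibitem{trends} M.~Kayaalp, V.~Bordignon, and A.~H. Sayed, ``Social opinion formation and decision making under communication trends,'' arXiv:2203.02466.

\bibitem{fusion} M.~Kayaalp, Y.~\.{I}nan, E.~Telatar, and A.~H. Sayed, ``On the arithmetic and geometric fusion of beliefs for distributed inference,'' arXiv:2204.13741.

\bibitem{ds} B.~Derrida and H.~Spohn, ``Polymers on disordered trees, spin glasses, and traveling waves,'' \emph{J. Stat. Phys.}, vol.~51, 1988.

\bibitem{bpp} E.~Buffet, A.~Patrick, and J.~V. Pul\'e, ``Directed polymers on trees: a martingale approach,'' \emph{J. Phys. A}, vol.~26, 1993.

\bibitem{cook} J.~Cook and B.~Derrida, ``Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights,'' \emph{J. Stat. Phys.}, vol.~61, 1990.

\bibitem{bd} \'E.~Brunet and B.~Derrida, ``Shift in the velocity of a front due to a cutoff,'' \emph{Phys. Rev. E}, vol.~56, 1997.

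\bibitem{bg} J.~B\'erard and J.-B. Gou\'er\'e, ``Brunet--Derrida behavior of branching-selection particle systems on the line,'' \emph{Commun. Math. Phys.}, vol.~298, 2010. arXiv:0811.2782.

\bibitem{vw} V.~Vovk and R.~Wang, ``E-values: calibration, combination and applications,'' \emph{Ann. Statist.}, vol.~49, 2021.

\bibitem{fii} M.~Frick, R.~Iijima, and Y.~Ishii, ``Belief convergence under misspecified learning: a martingale approach,'' \emph{Rev. Econ. Stud.}, vol.~90, 2023.

\bibitem{kingman} J.~F.~C. Kingman, ``Subadditive ergodic theory,'' \emph{Ann. Probab.}, vol.~1, 1973.

\bibitem{kp} J.-P. Kahane and J.~Peyri\`ere, ``Sur certaines martingales de Benoit Mandelbrot,'' \emph{Adv. Math.}, vol.~22, 1976.

\bibitem{pemantle} R.~Pemantle, ``Search cost for a nearly optimal path in a binary tree,'' \emph{Ann. Appl. Probab.}, vol.~19, 2009.

\bibitem{mcd} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.

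\end{thebibliography}

\end{document}
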